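# Two Confounders Are as Bad as Any Number: Sharp Identification in Structural Equation Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model with equal noise variances is determined by its covariance matrix. A recent extension to latent confounders relies on separating a sparse matrix from a low-rank one. We ask what the covariance matrix determines without such a separation, given only a lower bound on the noise variances, and we describe the compatible models exactly. One confounder and equal variances realize every compatible causal ordering. Two confounders realize every compatible value of an effect, and $t+1$ reproduce all interventions on $t$ given variables. For a given ordering we obtain explicit sharp bounds on total and direct effects. For an unknown ordering of $p$ variables, the ancestors shared by all compatible models can be found in time $O(p^3)$, and point identification of a total effect can be decided in time $O(p^4)$. In contrast, the diameter of the identified set of a total effect is NP-hard to approximate within a factor $p^{1-\epsilon}$. No graph on the variables can encode the compatible orderings, because $2^{\Theta(p^3)}$ different sets of them occur.

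## 1 Introduction

Assumptions on noise variances can reveal causal directions. With equal variances, a linear structural equation model (SEM) is identifiable [2], and its directed acyclic graph (DAG) can be found by removing terminal nodes one at a time [3, 4]. Yu and Honorio [1] carry this procedure over to models with latent confounders. Before each removal, they split the precision matrix into a sparse part and a low-rank part, following [5]. This needs a sparse graph and a few diffuse confounders, even when only a handful of nodes remain.

We ask what the variance assumption gives on its own. If the graph and the confounders are arbitrary, which orderings and effects remain compatible with the data, and how does the answer depend on the number of confounders?

The closest results come from sensitivity analysis. Omitted-variable bounds [8, 9] treat one regression with a given adjustment set, where a single confounder is already the worst case. Zheng, D'Amour and Franks [10] bound the effects of several treatments on one outcome when the treatments follow an identifiable factor model. In these works the causal role of each variable is known. For an unknown graph, [11] lists the effects compatible with a Markov equivalence class, and [12] gives confidence regions under equal variances. Both exclude confounders. To our knowledge, no sharp description was available when the graph and the confounders are both unknown.

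Another line of work narrows the compatible set through sparsity. Frot, Nandy and Maathuis [6] remove a low-rank component before learning an equivalence class. Asiaee et al. [7] observe that the set of all representations of a covariance matrix is unbounded, and study its sparsest members. A lower bound on the noise variances makes this set compact, and we determine all of it.

**Contributions.** We parametrize the compatible SEMs with a given ordering by correlation matrices, so that the number of confounders becomes the rank (Theorem 3.1). We show that terminal-node removal, run on the confounded precision matrix, finds exactly the ancestors shared by all compatible SEMs (Theorem 3.3), and that the compatible orderings have no graphical summary (Theorem 3.5). We then find how many confounders matter (Theorem 3.6), the sharp bounds on effects (Theorem 3.7), and a complete criterion for point identification (Theorem 3.8). Finally, we determine the cost of computing the bounds (Theorem 3.9).

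Two of our tools are classical: the factorization of triangular contractions into plane rotations [13, 14], and the link between monotone deletion rules and antimatroids [15].

## 2 Preliminaries

This section fixes notation, defines the compatible models, and introduces the quantities attached to an ordering.

### 2.1 Notations

Let $x\in\mathbb R^p$ have mean zero and covariance $\Sigma\succ0$. For $R\subseteq[p]$ and $m\notin R$, let $x_{m|R}$ be the residual of the linear regression of $x_m$ on $x_R$, and let $v(m|R)$ be its variance. This variance is nonincreasing in $R$.

We write $l\prec_\tau m$ if $l$ precedes $m$ in the ordering $\tau$. A matrix $B$ has an edge $j\to i$ when $B_{ij}\ne0$. It *follows* $\tau$ if $j\prec_\tau i$ for every such edge. The set $\mathrm{an}_B(J)$ consists of $J$ and its ancestors.

### 2.2 Compatible SEMs with Latent Confounders

We use the model of [1]:
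$$x=Bx+Cz+\varepsilon .$$
Here $B$ is acyclic, $z\in\mathbb R^r$ is latent, and $\varepsilon$ is uncorrelated with $z$ and has covariance $\mathrm{Diag}(\sigma_i^2)$. Edges among confounders only affect $\mathrm{Cov}(z)$, so we absorb them into $C$ and take $\mathrm{Cov}(z)=I$. The *direct effect* of $j$ on $i$ is $B_{ij}$. The *total effect* is $T_{ij}$, where $T=(I-B)^{-1}$.

**Assumption 2.1 (Noise floor).** For a given $\nu>0$, we have $\sigma_i^2\ge\nu$ for all $i$.

The floor can be read as a sensitivity parameter. In a Gaussian SEM with common noise variance $\sigma^2$, the mutual information between $x$ and $z$ is $\frac12\log\det(\Sigma/\sigma^2)$, so a floor is an upper bound on that information. We rescale so that $\nu=1$.

Let $\Delta(B)=(I-B)\Sigma(I-B)^\top-I$, and define
$$\mathcal B=\{B\text{ acyclic}:\Delta(B)\succeq0\},\qquad \mathcal B_r=\{B\in\mathcal B:\operatorname{rank}\Delta(B)\le r\}.$$
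Thus $\mathcal B=\mathcal B_p$. A superscript $\tau$ restricts these sets to matrices that follow $\tau$.

A SEM has covariance $\Sigma$ exactly when $\Delta(B)=\mathrm{Diag}(\sigma_i^2-1)+CC^\top$. Hence $\mathcal B$ is the identified set under Assumption 2.1, with arbitrary variances and any number of confounders. The set $\mathcal B_r$ is the identified set with unit variances and at most $r$ confounders. Equal variances satisfy the identifiability condition of [1, 3]. So under that condition, the floor, and at most $r$ confounders, the identified set lies between $\mathcal B_r$ and $\mathcal B$.

**Remark 2.2.** We do not use the recovery guarantees of [1]. As stated there, the Restricted Fisher Eigenvalue and Structural Fisher Incoherence assumptions cannot hold together. The four blocks bounded in the second sum to the Fisher information $\mathcal F^*$, which gives $\|\mathcal F^*\|_2\le4\kappa^*_{\min}/(c_1\Lambda^2)<\kappa^*_{\min}$. The first requires $\|\mathcal F^*\|_2\ge\kappa^*_{\min}$.

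### 2.3 Admissible Orderings

Fix an ordering $\tau$, and let $P_m$ be the set of predecessors of $m$. Put
$$d_m=v(m|P_m),\qquad \xi_m=x_{m|P_m}/\sqrt{d_m}.$$
The $\xi_m$ are orthonormal. Write $x=\Gamma\xi$ and $F=\Gamma^{-1}$. Then $\Gamma$ is the Cholesky factor of $\Sigma$ in the order $\tau$, with $\Gamma_{im}=\mathrm{Cov}(x_i,\xi_m)$ and $\Gamma_{mm}=\sqrt{d_m}$.

We call $\tau$ *admissible* if $d_m\ge1$ for all $m$, and in that case we set
$$k_m=1/\sqrt{d_m},\qquad s_m=\sqrt{1-1/d_m},\qquad g_m=s_m/k_m=\sqrt{d_m-1}.$$
A set is *closed* if it is an initial segment of an admissible ordering.

## 3 Main Results

We first describe the compatible SEMs for one ordering. We then treat orderings, effects, computation and finite samples in turn. Proofs are in Appendix B. Running times of our algorithms count operations on real numbers.

### 3.1 A Parametrization of the Compatible SEMs

**Theorem 3.1 (Parametrization).** If $\tau$ is not admissible, then $\mathcal B^\tau=\varnothing$. Otherwise, label the nodes $1,\dots,p$ along $\tau$ and let $r\ge1$. Then $B\in\mathcal B_r^\tau$ if and only if $T=\Gamma K$, where $K$ is lower triangular and, for some unit vectors $u_1,\dots,u_p\in\mathbb R^r$,
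$$K_{jj}=k_j,\qquad K_{ij}=-s_is_j\,u_i^\top M_{i-1}\cdots M_{j+1}u_j\quad(i>j),\qquad M_m=I-(1-k_m)u_mu_m^\top. \tag{1}$$
Let $V_+=\{m:d_m>1\}$. The matrix $B$ depends only on $Q=(u_a^\top u_b)_{a,b\in V_+}$. The map $Q\mapsto B$ is a homeomorphism from the set of all correlation matrices on $V_+$ onto $\mathcal B^\tau$, and $\operatorname{rank}\Delta(B)=\operatorname{rank}Q$.

The vectors $u_m$ can be chosen freely. With one confounder they are signs, so an admissible ordering with $V_+\neq\varnothing$ carries exactly $2^{|V_+|-1}$ matrices in $\mathcal B_1$. Choosing the floor $\nu=\min_m d_m$ shows why some restriction like Assumption 2.1 is needed.

**Corollary 3.2.** For every $\Sigma\succ0$ and every ordering, some equal-variance SEM with one confounder follows that ordering and has covariance $\Sigma$.

### 3.2 Identification of Causal Orderings

The next algorithm removes possible terminal nodes while protecting a set $J$. It does not estimate the confounders.

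> **Algorithm 1: Ancestors shared by all compatible SEMs**
>
> 1. **Input:** $\Sigma$ and $J\subseteq[p]$. Set $R\gets[p]$.
> 2. **While** some $m\in R\setminus J$ has $\big((\Sigma_{R,R})^{-1}\big)_{mm}\le1$, delete one such $m$ from $R$.
> 3. **Return** $R$.

**Theorem 3.3 (Identified ancestors).** Algorithm 1 runs in time $O(p^3)$. We have $\mathcal B\ne\varnothing$ if and only if it returns $\varnothing$ on input $J=\varnothing$. In that case, for every $J$ and regardless of the choices made, it returns the smallest closed set containing $J$, denoted $\mathrm{cl}(J)$. For every $r\ge1$,
$$\mathrm{cl}(J)=\bigcap_{B\in\mathcal B_r}\mathrm{an}_B(J).$$

From now on we assume $\mathcal B\ne\varnothing$. The theorem implies that intersections of closed sets are closed, so the reversed admissible orderings form an antimatroid.

**Remark 3.4.** Let $R=\mathrm{an}_B(i)$ in the true SEM, and let $L\preceq0$ be the low-rank part of $(\Sigma_{R,R})^{-1}$, as in [1]. Algorithm 1 may begin by deleting the complement of $R$. Hence all true ancestors of $i$ are identified if and only if
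$$\frac1{\sigma_m^2}+\sum_{l\in R}\frac{B_{lm}^2}{\sigma_l^2}+L_{mm}>1\qquad\text{for all }m\in R\setminus\{i\}.$$
This is the analogue under confounding of the identifiability condition in [1, 3]. It involves the diagonal of $L$ and not its rank.

Equivalence classes in causal discovery are usually reported as graphs. That is impossible here.

**Theorem 3.5 (No graphical summary).** As $\Sigma$ ranges over the $p\times p$ positive definite matrices, the set of admissible orderings takes $2^{\Theta(p^3)}$ different values.

By comparison, there are only $2^{O(p^2)}$ graphs on $[p]$ with any fixed number of edge types.

### 3.3 Identification of Causal Effects

One confounder realizes every compatible ordering. Effects need slightly more.

**Theorem 3.6 (Number of confounders).** Let $J\subseteq[p]$ have $t\ge1$ elements. For every $B\in\mathcal B^\tau$ there is $B'\in\mathcal B_{t+1}^\tau$ whose total-effect matrix agrees with that of $B$ in the columns $J$. The corresponding Gaussian SEMs give the same joint law to $x$ and all potential outcomes under interventions on subsets of $J$. The number $t+1$ cannot be reduced for any $t$, even if the ordering may change.

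To state the bounds, for $a,w\ge0$ and $0\le s<1$ define
$$\Phi(a,s,w)=\max_{0\le y\le s}\big(ay+w\sqrt{1-y^2}\big)=\begin{cases}\sqrt{a^2+w^2}&\text{if }a\sqrt{1-s^2}\le sw,\\ as+w\sqrt{1-s^2}&\text{otherwise.}\end{cases}$$

**Theorem 3.7 (Sharp bounds).** Label the nodes along an admissible ordering $\tau$. Let $j<i$ and $r\ge2$.

**i)** Let $\beta$ be the coefficient of $x_j$ in the regression of $x_i$ on $x_1,\dots,x_j$. Set $w_{p+1}=0$ and $w_m=\Phi(|\Gamma_{im}|,s_m,w_{m+1})$. Then
$$\{T_{ij}:B\in\mathcal B_r^\tau\}=[\beta-s_jw_{j+1},\ \beta+s_jw_{j+1}].$$

**ii)** Let $b$ be the coefficient of $x_j$ in the regression of $x_i$ on $x_1,\dots,x_{i-1}$. Then $\{B_{ij}:B\in\mathcal B_r^\tau\}=[b-\lambda,\ b+\lambda]$, where
$$\lambda=g_i\sum_{m=j}^{i-1}g_m|F_{mj}|\prod_{m<l<i}\sqrt{d_l}.$$
Both endpoints in ii) are attained in $\mathcal B_1^\tau$.

If $i$ precedes $j$, both effects are zero. When the ordering is unknown, the identified sets are the unions of these sets over admissible orderings. We can decide whether the union for a total effect is a single point without computing it.

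**Theorem 3.8 (Point identification).** Let $i\ne j$ and $r\ge1$. Take any admissible ordering $\tau$ that begins with $\mathrm{cl}(j)$, and let $E=\{m:j\prec_\tau m,\ \Gamma_{im}\ne0\}$. Then $T_{ij}$ is constant on $\mathcal B_r$ if and only if either $d_j=1$, or every $m\in E$ satisfies both of the following:

**a)** $v(m|R_m)=1$, where $R_m=\mathrm{cl}(\{j,m\})\setminus\{m\}$;

**b)** $F_{mj}=0$ or $j\in\mathrm{cl}(m)$.

These conditions can be checked in time $O(p^4)$.

Without confounders and with unit variances, $\prod_m d_m=\det\Sigma=1$. Every admissible ordering then has all $d_m=1$, and we recover the identifiability result of [2] at a known noise level.

### 3.4 Computational Complexity of the Sharp Bounds

Although we can test efficiently whether the identified set has positive diameter, we cannot efficiently approximate that diameter unless P = NP.

**Theorem 3.9 (Unknown ordering).** Let $\mathcal T_r=\{T_{ij}:B\in\mathcal B_r\}$.

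**i)** For $r\ge2$, the set $\mathcal T_r$ is a union of at most $2^{p-1}$ intervals and can be computed in time $2^p\,\mathrm{poly}(p)$.

**ii)** Fix $r\ge1$, or take $r=p$, and let $\Sigma$ be rational. For every $\epsilon>0$, approximating the diameter of $\mathcal T_r$ within a factor $p^{1-\epsilon}$ is NP-hard. Under the Exponential Time Hypothesis (ETH), the diameter cannot be computed to relative error $1/(2p)$ in time $2^{o(p)}$ times a polynomial in the input length.

### 3.5 Finite-Sample Guarantees

We now write $\mathcal B(\Sigma)$ to show the dependence on the covariance matrix.

**Proposition 3.10 (Simultaneous coverage).** Let $\widehat\Sigma=X^\top X/n$, where $X$ has $n$ independent $N(0,\Sigma)$ rows. Suppose $\gamma=(\sqrt p+\sqrt{2\log(2/\delta)})/\sqrt n<1$. With probability at least $1-\delta$,
$$\mathcal B(\Sigma)\subseteq\mathcal B\Big(\frac{\widehat\Sigma}{(1-\gamma)^2}\Big)\subseteq\mathcal B\Big(\frac{(1+\gamma)^2}{(1-\gamma)^2}\,\Sigma\Big).$$

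Thus all ancestors and bounds computed from $\widehat\Sigma/(1-\gamma)^2$ are valid at once. They are at least as informative as the population answers for the floor $(1-\gamma)^2/(1+\gamma)^2$. The loss $\gamma$ does not depend on the number of edges, the number of confounders, or the condition number of $\Sigma$.

## 4 Examples

**Mediators tighten the bounds.** Let $\Sigma$ be the covariance of the chain $1\to2\to3$ with unit weights and noise variance $d\in(1,2)$. Only the ordering $1,2,3$ is admissible. Theorem 3.7 gives the sharp interval
$$T_{31}\in1\pm(1-1/d)(1+\sqrt d).$$
The omitted-variable formula of [8], with the floor applied to the treatment and the outcome, gives the half-width $\sqrt{(1-1/d)(2d-1)}$. As $d\downarrow1$, these half-widths have orders $d-1$ and $\sqrt{d-1}$. At $d=1.01$ they are about $0.02$ and $0.10$.

**The second confounder matters.** Fix an ordering of three nodes with all $d_m>1$ and $\Gamma_{32}=0$. By (1), every $B\in\mathcal B_1^\tau$ has $|T_{31}-\beta|=s_1k_2s_3\Gamma_{33}$. The maximum over $\mathcal B_2^\tau$ is $s_1s_3\Gamma_{33}$, which is larger by the factor $\sqrt{d_2}$.

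**The identified set can be disconnected.** Let $p=2$, $\Sigma_{11}=\Sigma_{22}=4/3$ and $\Sigma_{12}=2/3$. Both orderings are admissible, and the compatible values of $T_{21}$ are exactly $0$ and $1/2$.

## 5 Concluding Remarks

Given a noise floor, limiting the number of confounders to any $r\ge2$ adds no information about the ordering or about a single effect. A low-rank assumption therefore helps with these targets only in combination with another restriction, such as sparsity. The models that attain our bounds are generally dense, and the bounds use second moments only. Sharp bounds under a degree constraint remain open. So does the question of whether the diameter in Theorem 3.9 can be approximated within some polynomial factor in polynomial time.

## Appendix A: Two Auxiliary Lemmas

**Lemma A.1.** Let $\tau$ and $\pi$ be admissible.

**i)** If $R$ is closed, some admissible ordering begins with $R$ listed in the order $\tau$.

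**ii)** One can pass from $\tau$ to $\pi$ through admissible orderings by swapping adjacent nodes, without disturbing any initial sequence that they share.

*Proof.* For i), take an admissible ordering that begins with $R$, and rearrange $R$ according to $\tau$. Each node of $R$ now has a subset of its $\tau$-predecessors. The other nodes keep their predecessors.

For ii), let $l$ be the last node of $\pi$, so that $v(l|R)\ge1$ for every $R\not\ni l$. Move $l$ to the end of $\tau$ by adjacent swaps. The other nodes can only lose a predecessor, so each ordering along the way is admissible. Repeat on the remaining nodes. ∎

**Lemma A.2.** Let $W$ be symmetric with zero diagonal, let $\eta>0$, and let $\Sigma=I+\eta W+\eta^2\mathrm{Diag}(\theta)$. Suppose $\rho=\|\Sigma-I\|_2\le1/2$. For $m\notin R$ and $w=W_{R,m}$,
$$\Big|\frac{v(m|R)-1}{\eta^2}-\big(\theta_m-\|w\|^2\big)\Big|\le2\rho\|w\|^2 .$$

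*Proof.* We have $v(m|R)=1+\eta^2\theta_m-\eta^2w^\top(\Sigma_{R,R})^{-1}w$ and $\|(\Sigma_{R,R})^{-1}-I\|_2\le2\rho$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

Label the nodes along $\tau$. The map $B\mapsto K=\Gamma^{-1}T$ is a bijection from the matrices following $\tau$ to the lower triangular matrices with diagonal entries $d_m^{-1/2}$. Moreover,
$$T\Delta(B)T^\top=\Sigma-TT^\top=\Gamma(I-KK^\top)\Gamma^\top .$$
The matrices $I-KK^\top$ and $I-K^\top K$ have the same eigenvalues. So $B\in\mathcal B_r^\tau$ if and only if $I-K^\top K=H^\top H$ for some $H\in\mathbb R^{r\times p}$, and then $\operatorname{rank}\Delta(B)=\operatorname{rank}H$. Equivalently, $\binom KH$ has orthonormal columns. This forces $K_{mm}\le1$, so $\tau$ must be admissible.

*Construction.* Given unit vectors $u_m$, let $O_m$ be the rotation of $\mathbb R^p\oplus\mathbb R^r$ that acts by
$$e_m\mapsto k_me_m+s_mu_m,\qquad u_m\mapsto-s_me_m+k_mu_m,$$
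and fixes the orthogonal complement of this plane. Let $\binom KH$ consist of the first $p$ columns of $O_p\cdots O_1$. These columns are orthonormal. Applying the rotations in turn to $(a,0)$ shows that $y=Ka$ and $h_p=Ha$ are given by $h_0=0$ and
$$y_m=k_ma_m-s_mu_m^\top h_{m-1},\qquad h_m=M_mh_{m-1}+s_ma_mu_m. \tag{2}$$
Taking $a=e_j$ gives (1).

*Converse.* Suppose $\binom KH$ has orthonormal columns. Its last column is $k_pe_p+s_pu_p=O_pe_p$ for some unit vector $u_p$. Multiply by $O_p^\top$. The last column becomes $e_p$, so the other columns now vanish in row $p$. Rows $1,\dots,p-1$ are unchanged. Column $p-1$ therefore has the form $O_{p-1}e_{p-1}$. Continuing in this way gives $O_1^\top\cdots O_p^\top\binom KH=\binom I0$, as required.

*Dependence on $Q$.* If $m\notin V_+$, then $s_m=0$ and $M_m=I$, so $u_m$ plays no role. For $i>j$ in $V_+$, expanding (1) shows that $-K_{ij}/(s_is_j)$ equals $Q_{ij}$ plus a polynomial in entries $Q_{ab}$ with $0<a-b<i-j$. Thus $Q$ determines $K$, and $K$ determines $Q$ by induction on $i-j$. The map is a continuous bijection from a compact set, hence a homeomorphism.

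Finally, column $j$ of $H$ is $s_jM_p\cdots M_{j+1}u_j$. It is zero for $j\notin V_+$. For $j\in V_+$, it is $s_ju_j$ plus a combination of the $u_m$ with $m\in V_+$ and $m>j$. Hence $\operatorname{rank}H=\operatorname{rank}Q$. ∎

### B.2 Proof of Theorem 3.3

The deletion test is $v(m|R\setminus\{m\})\ge1$. After a deletion, the inverse is updated by a Schur complement in time $O(p^2)$, which gives the running time. If all nodes are deleted, the reversed deletion order is admissible, and $\mathcal B\ne\varnothing$ by Theorem 3.1.

Now suppose $\mathcal B\neq\varnothing$, so that an admissible ordering exists. Let $R^*$ be any output for $J$. List $R^*$ as in that ordering, and append the deleted nodes in reverse order of deletion. The result is admissible, so $R^*$ is closed.

Let $R\supseteq J$ be an initial segment of an admissible $\tau$. If $R^*\not\subseteq R$, then the $\tau$-last node $m$ of $R^*$ lies outside $R$, and $v(m|R^*\setminus\{m\})\ge d_m\ge1$. The algorithm would not have stopped. So $R^*$ is the smallest closed set containing $J$. In particular, it is empty when $J$ is empty.

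For $B\in\mathcal B$, the set $\mathrm{an}_B(J)$ is an initial segment of a topological ordering of $B$. That ordering is admissible, so $\mathrm{an}_B(J)\supseteq\mathrm{cl}(J)$. Conversely, take an admissible $\tau$ that begins with $\mathrm{cl}(J)$. Theorem 3.1 provides some $B\in\mathcal B_1^\tau$, and it satisfies $\mathrm{an}_B(J)\subseteq\mathrm{cl}(J)$. ∎

### B.3 Proof of Theorem 3.5

*Upper bound.* Admissibility is determined by which of the polynomials
$$\det\Sigma_{R\cup\{m\},R\cup\{m\}}-\det\Sigma_{R,R}$$
are nonnegative. Multiplying $\Sigma$ by a number slightly above one preserves this pattern and makes all of them nonzero. By Warren's theorem [16], $N\ge\ell$ polynomials of degree at most $D$ in $\ell$ variables have at most $(4eDN/\ell)^\ell$ strict sign patterns. Here $N=p2^{p-1}$, $D=p$ and $\ell=\binom{p+1}2$, which gives $2^{O(p^3)}$.

*Lower bound.* There are at least $2^{q(q-1)/2}$ threshold functions of $q$ Boolean variables [17]. Each becomes nonincreasing after some inputs are negated. So on a set $U$ of size $q$ there are $2^{\Omega(q^2)}$ families of the form
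$$\mathcal A=\Big\{R\subseteq U:\sum_{l\in R}\omega_l<\vartheta\Big\},\qquad \omega_l\ge0,\quad\vartheta>0.$$
We may assume that no subset sum equals $\vartheta$.

Choose any $q$ such families $\mathcal A_a$, with parameters $(\omega_{al},\vartheta_a)$, and add nodes $c_1,\dots,c_q$. Let $W_{c_a,l}=W_{l,c_a}=\sqrt{\omega_{al}}$, with all other entries zero. Set $\theta_{c_a}=\vartheta_a$ and $\theta_l=1+\sum_a\omega_{al}$ for $l\in U$.

By Lemma A.2, for small $\eta$ an ordering is admissible exactly when, for every $a$, the set of predecessors of $c_a$ in $U$ belongs to $\mathcal A_a$. Consider the ordering that lists the $c_b$ with $b\ne a$, then $R$, then $c_a$, then $U\setminus R$. It is admissible if and only if $R\in\mathcal A_a$. The admissible orderings therefore determine all $q$ families, which gives $2^{\Omega(q^3)}$ possibilities for $p=2q$. For odd $p$, add an independent variable of variance one. ∎

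### B.4 Proof of Theorem 3.6

Represent $B$ by unit vectors $u_m$. For $j\in J$, let $h_m^j$ be the state in (2) for the input $e_j$. We construct unit vectors $u'_m\in\mathbb R^{t+1}$ whose states $(h'^{\,j}_m)_{j\in J}$ have the same Gram matrix as $(h_m^j)_{j\in J}$. At $m=0$ all states vanish.

Suppose the Gram matrices agree at step $m-1$. Then $h_{m-1}^j\mapsto h'^{\,j}_{m-1}$ defines a linear isometry. Together with $u_m$, the old states span at most $t+1$ dimensions, so the isometry extends to this span with values in $\mathbb R^{t+1}$. Let $u'_m$ be the image of $u_m$. By (2), we have $K'_{mj}=K_{mj}$ for $j\in J$, and the isometry maps each $h_m^j$ to $h'^{\,j}_m$. This completes the induction. Hence $\Gamma K'$ and $\Gamma K$ agree in the columns $J$.

An intervention that sets $x_{J'}=a$, with $J'\subseteq J$, changes only the equations in $J'$. The potential outcome thus differs from $x$ by a combination of the columns $T_{\bullet,J'}$, and it equals
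$$x+T_{\bullet,J'}(T_{J',J'})^{-1}(a-x_{J'}).$$
This is the same function of $x$ in both SEMs.

For sharpness, let $p=t+1$ and $J=[t]$. Let $B$ consist of unit edges from each node of $J$ to node $p$, and let $\Sigma=2TT^\top$. Any acyclic $B'$ with the same total effects from $J$ makes $p$ a descendant of every other node. The last column of $T'$ is then $e_p$, so $B'=B$. But $\Delta(B)=I$ has rank $t+1$. ∎

### B.5 Proof of Theorem 3.7

**i)** Since $\beta=\Gamma_{ij}/\Gamma_{jj}$, we have
$$T_{ij}=\beta+\sum_{m>j}\Gamma_{im}K_{mj}.$$
Run (2) on the input $e_j$, so that $\|h_j\|=s_j$. For $m>j$, the entry $K_{mj}=-s_mu_m^\top h_{m-1}$ satisfies $|K_{mj}|\le s_m\|h_{m-1}\|$. Every value in this range can be obtained because $r\ge2$. Since $O_m$ is a rotation,
$$\|h_m\|^2=\|h_{m-1}\|^2-K_{mj}^2 .$$
Backward induction now shows that the maximum of $\sum_{l\ge m}\Gamma_{il}K_{lj}$ over $u_m,\dots,u_p$ is $\|h_{m-1}\|w_m$. So the maximum of $T_{ij}-\beta$ is $s_jw_{j+1}$. Replacing $u_j$ by $-u_j$ negates $T_{ij}-\beta$. All intermediate values occur because the product of spheres is connected.

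**ii)** Solving (2) for $a$, and using $k_m+s_m^2/k_m=1/k_m$, gives
$$a_m=y_m/k_m+g_mu_m^\top h_{m-1},\qquad h_m=M_m^{-1}h_{m-1}+g_my_mu_m .$$
These equations compute $K^{-1}$. Since $I-B=K^{-1}F$ and $b=-F_{ij}/k_i$, we obtain
$$B_{ij}=b-g_i\sum_{m=j}^{i-1}g_mF_{mj}\,u_i^\top M_{i-1}^{-1}\cdots M_{m+1}^{-1}u_m .$$
As $\|M_l^{-1}\|_2=\sqrt{d_l}$, it follows that $|B_{ij}-b|\le\lambda$. For $r=1$ we have $M_l^{-1}=\sqrt{d_l}$, and the signs $u_m$ can be chosen to attain either endpoint. For $r\ge2$, connectedness gives the whole interval. ∎

We record one consequence of (1). For every $r\ge1$, the values of $T_{ij}$ on $\mathcal B_r^\tau$ are symmetric about $\beta$, and
$$s_j\Big(\prod_{m>j}k_m\Big)\sum_{m>j}s_m|\Gamma_{im}|\ \le\ \max_{\mathcal B_r^\tau}\,(T_{ij}-\beta)\ \le\ s_j\sum_{m>j}s_m|\Gamma_{im}|. \tag{3}$$
The upper bound uses $\|M_l\|_2\le1$. The lower bound comes from choosing signs when $r=1$.

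### B.6 Proof of Theorem 3.8

In every admissible ordering, $\mathrm{cl}(J)$ lies in the initial segment that ends at the last node of $J$. In particular, $\mathrm{cl}(j)\setminus\{j\}$ always precedes $j$, and it is exactly the set of predecessors of $j$ in $\tau$. Also, $R_m$ precedes $m$ in $\tau$ for each $m\in E$.

Take an admissible $\pi$ and any $B\in\mathcal B_r^\pi$, realized with unit noise variances. Then $T_{lm}=\mathrm{Cov}(x_l,\varepsilon_m)$. We use the following fact:
$$\text{if } R \text{ precedes } m \text{ in }\pi\text{ and } v(m|R)=1,\text{ then } x_{m|R}=\varepsilon_m. \tag{4}$$
Indeed, both variables have variance one, and their covariance is one.

Let $\xi$, $\Gamma$ and $F$ refer to $\tau$. We have $\mathrm{Cov}(\xi_m,\varepsilon_j)=0$ for $m\prec_\tau j$ and $\mathrm{Cov}(\xi_j,\varepsilon_j)=k_j$. Therefore
$$T_{ij}=k_j\Gamma_{ij}+\sum_{m\in E}\Gamma_{im}\mathrm{Cov}(\xi_m,\varepsilon_j).$$
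If $d_j=1$, then $\varepsilon_j=\xi_j$ by (4), the sum vanishes, and $T_{ij}$ is constant. Assume from now on that $d_j>1$.

*If a) holds throughout $E$, then constancy is equivalent to b).* For $m\in E$ we have $1\le d_m\le v(m|R_m)=1$, so $\xi_m=x_{m|R_m}$. If $j\prec_\pi m$, then (4) gives $\xi_m=\varepsilon_m$, which is uncorrelated with $\varepsilon_j$. If $m\prec_\pi j$, then every variable in $\xi_m$ other than $x_j$ precedes $j$ in $\pi$, so $\mathrm{Cov}(\xi_m,\varepsilon_j)=F_{mj}$. Thus
$$T_{ij}=k_j\Gamma_{ij}+\sum_{m\in E,\ m\prec_\pi j}\Gamma_{im}F_{mj}. \tag{5}$$
Under b), this sum always vanishes. If b) fails for some $m$, an admissible ordering that begins with $\mathrm{cl}(m)$ puts $m$ before $j$. Join it to $\tau$ by Lemma A.1 ii). One of the swaps exchanges $m$ and $j$, and it changes (5) by $\pm\Gamma_{im}F_{mj}\ne0$.

*Constancy implies a).* Consider the admissible orderings that agree with $\tau$ up to and including $j$. Since $s_j>0$, constancy and (3) imply that each of them, with its own $s$ and $\Gamma$, satisfies
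$$s_m\Gamma_{im}=0\qquad\text{for all }m\text{ after }j. \tag{6}$$
We claim that they all have the same set $E$. By Lemma A.1 ii), it suffices to consider a swap of adjacent nodes $a,b$ that follow a set $R\ni j$. The other $\xi_m$ do not change.

If $x_{a|R}$ and $x_{b|R}$ are uncorrelated, then $\xi_a$ and $\xi_b$ do not change either. Otherwise $v(a|R)>v(a|R\cup\{b\})\ge1$, and likewise $v(b|R)>1$. Applying (6) to both orderings shows that $x_i$ is uncorrelated with $x_{a|R}$ and $x_{b|R}$. Then neither node belongs to $E$ in either ordering. This proves the claim.

For $m\in E$, Lemma A.1 i) gives one of these orderings that begins with $\mathrm{cl}(\{j,m\})$. In it, the predecessors of $m$ are $R_m$. The claim and (6) now give $v(m|R_m)=1$.

Checking the conditions takes $O(p)$ runs of Algorithm 1. ∎

### B.7 Proof of Theorem 3.9

**i)** For closed sets $R\ni j$, define $w([p])=0$ and
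$$w(R)=\max_m\ \Phi\Big(\frac{|\mathrm{Cov}(x_i,x_{m|R})|}{\sqrt{v(m|R)}},\ \sqrt{1-\frac1{v(m|R)}},\ w(R\cup\{m\})\Big).$$
The maximum is over $m\notin R$ such that $v(m|R)\ge1$ and $R\cup\{m\}$ is closed. Since $\Phi$ is nondecreasing in its last argument, $w(R)$ is the largest value of the recursion in Theorem 3.7 over the admissible continuations of $R$.

The possible predecessor sets of $j$ are the sets $P$ such that $v(j|P)\ge1$ and $P\cup\{j\}$ is closed. Orderings with the same $P$ give intervals with the same center. Their union has half-width $\sqrt{1-1/v(j|P)}\;w(P\cup\{j\})$, and it is $\{0\}$ if $i\in P$. Each subset takes polynomial time to process.

**ii)** Let $\mathcal H$ be a graph on $q$ vertices with independence number $\alpha$. Approximating $\alpha$ within $q^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [18]. Under ETH, $\alpha$ cannot be computed in time $2^{o(q)}$ [19]. We may assume that $q$ is large and that $\mathcal H$ has no isolated vertex.

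*Encoding the graph.* Create two nodes $y_a,c_a$ for each vertex $a$. Define a symmetric matrix $W$ by $W_{c_a,y_a}=1$ and $W_{c_a,y_b}=2$ for adjacent $a,b$, with all other entries zero. Put
$$\eta=q^{-6},\qquad\theta_{c_a}=1+q^{-3},\qquad\theta_{y_a}=1+4\deg(a)+q^{-3}.$$
Let $\Sigma_0$ be the matrix of Lemma A.2. Here $\rho=O(q^{-5})$ and $\|w\|^2\le4q$. Uniformly over orderings, we obtain
$$d_m=1+\eta^2\big(n_m+q^{-3}+O(q^{-4})\big),\qquad n_m=\theta_m-q^{-3}-\sum_{l\prec m}W_{ml}^2\in\mathbb Z .$$
So an ordering is admissible exactly when all $n_m\ge0$. This holds exactly when $c_a\prec y_b$ for all adjacent $a,b$.

In an admissible ordering, every $n_m$ is $0$ or $1$, and $n_{y_a}=1$ exactly when $a$ belongs to
$$A=\{a:y_a\prec c_a\}.$$
This set is independent, since adjacent $a,b\in A$ would give $y_a\prec c_a\prec y_b\prec c_b\prec y_a$. Every independent set $A$ arises in this way, from the ordering
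$$(c_a)_{a\notin A},\quad(y_a)_{a\in A},\quad(c_a)_{a\in A},\quad(y_a)_{a\notin A}.$$

*Adding a treatment and an outcome.* Add an independent variable $x_j$ of variance $4/3$. Let
$$x_i=x_j+\sum_ax_{y_a}+e,$$
where $e$ is independent of the rest and has variance one. The resulting $\Sigma$ is rational, has size $p=2q+2$, and has entries of $O(\log q)$ bits.

Every diagonal entry of $\Sigma^{-1}$ other than the one at $i$ exceeds one. For $j$ and the $y_a$, the equation of $x_i$ adds one to a positive number. For $c_a$, the entry equals that of $\Sigma_0^{-1}$, which exceeds one because $a$ has a neighbor. The admissible orderings of $\Sigma$ are therefore those of $\Sigma_0$, with $j$ inserted anywhere and $i$ placed last. In all of them $\beta=1$, $s_j=1/2$ and $s_i=0$.

*Computing the diameter.* Fix an admissible ordering and let $m\notin\{i,j\}$. Then
$$s_m=\eta\big(n_m+O(q^{-3/2})\big),\qquad \Gamma_{mm}=1+O(\eta^2).$$
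The squares of the off-diagonal entries in row $m$ of $\Gamma$ sum to $\Sigma_{mm}-d_m=O(q\eta^2)$. Hence $\Gamma_{im}=\sum_a\Gamma_{y_a,m}$ is within $O(q^{3/2}\eta)$ of one if $m$ is some $y_a$, and within the same distance of zero otherwise. It follows that
$$\sum_{m\ne j}s_m|\Gamma_{im}|=\eta\big(|A|+O(q^{-1/2})\big),\qquad\prod_{m\ne j}k_m=1-O(q\eta^2).$$
Apply the upper bound in (3) to every admissible ordering. Apply the lower bound to one in which $j$ is first and $|A|=\alpha$. For every $r\ge1$, this gives
$$\operatorname{diam}\mathcal T_r=\eta\big(\alpha+O(q^{-1/2})\big).$$
For large $q$, a $p^{1-\epsilon}$-approximation of the diameter gives a $q^{1-\epsilon/2}$-approximation of $\alpha$. An estimate with relative error $1/(2p)$ gives $\alpha$ exactly, after division by $\eta$ and rounding. Both claims follow. ∎

### B.8 Proof of Proposition 3.10

With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ [20]. Apply this to $X\Sigma^{-1/2}$ with $t=\sqrt{2\log(2/\delta)}$. We obtain
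$$(1-\gamma)^2\Sigma\preceq\widehat\Sigma\preceq(1+\gamma)^2\Sigma .$$
By the definition of $\Delta$, the relation $\Sigma\preceq\Sigma'$ implies $\mathcal B(\Sigma)\subseteq\mathcal B(\Sigma')$. Both inclusions follow. ∎
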